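# Learned Conjectures Stabilize Gradient Play in Composite Convex Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study gradient learners who estimate, from the history of play, how their opponents react to them. The setting is the class of smooth $n$-player general-sum games with costs $r_i(x_i)+\varphi_i(W_ix_i+z_i(x_{-i}))$, where $r_i$ is strongly convex, $\varphi_i$ is convex, and $z_i$ is any Lipschitz statistic of the opponents' actions. The class contains every quadratic game with jointly strongly convex costs and realizes arbitrary Lipschitz best response maps.

We prove that estimation itself stabilizes learning in these games. Players fit linear conjectures to the observed increments of play by online gradient descent or, when $\varphi_i$ is quadratic, by ridge regression. With normalized data weights and small constant learning rates, actions and conjectures converge from every initial action profile to a conjectural variations equilibrium. No monotonicity, potential, weak coupling or exploration is required. The limit may depend on the initialization and need not be a Nash equilibrium.

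We also define an equilibrium whose conjectures are exactly the regression coefficients of the linearized noisy play they generate. In any smooth unconstrained game it is stable and satisfies second order conditions. It exists in the unconstrained games of our class that are quadratic or have bounded $\nabla\varphi_i$.

## 1. Introduction

An equilibrium is a credible prediction only if players can be expected to reach it. In continuous games the simplest model of adjustment is gradient play, in which each player descends their own cost as though the others stood still. Its global convergence guarantees rest on structure that ties the costs together, such as a potential or monotonicity. Without such structure it can cycle or diverge [20], and there are general obstructions to reaching Nash equilibria by uncoupled dynamics [14].

Chasnov, Fiez and Ratliff [4] ask whether anticipation can supply the missing stability, and which solution concept suits players who anticipate. In their framework each player holds a *conjecture* about how the opponents react and descends the resulting surrogate cost. The conjectures they analyze are computed from the opponents' costs, and their guarantees hold near an equilibrium that is assumed to be stable. They note that such conjectures may be contradicted by observed play. They also write down a rule with conjectures estimated by least squares [4, Example 11], and leave the study of learned conjectures to future work.

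There is reason to be pessimistic about such a rule. The regression is misspecified, its data are endogenous, and it mistakes correlation for reaction. This raises the following questions.

> *If players fit their conjectures to the play they observe, does learning become stable? Is there a stable equilibrium at which the conjectures agree with the data they generate?*

We answer both affirmatively for broad classes of games. The main observation is that a player's contribution to the instability of the dynamics is bounded by the amount by which their conjecture forecasts worse than one fixed benchmark. Persistent instability would therefore force some player to incur persistent forecasting regret, which standard estimators do not allow.

**Contributions.** We call games of the form in the abstract *composite convex* (Definition 2).

- On compact action sets and with a small learning rate, any bounded, slowly varying, no-regret conjectures drive the average squared step to zero, up to a term due to noise (Theorem 1).
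- Regression on normalized increments with small constant rates converges globally to a conjectural variations equilibrium, on arbitrary closed convex action sets. On compact sets, unweighted regression converges to the set of equilibria (Theorem 2). This is the main result. A variant that revises conjectures only after poor forecasts converges exponentially (Theorem 3).
- Best-fitting affine conjectures rule out cycles of the gradient flow, through a covariance inequality. Among $C^2$ jointly strongly convex costs, that inequality holds only for costs of the composite form (Theorem 4).
- We define *regression equilibria* of smooth unconstrained games. They are always stable and satisfy second order conditions. They exist in composite convex games that are quadratic or have bounded $\nabla\varphi_i$ (Theorem 5).

Our convergence theorems regress increments on increments, whereas [4, Example 11] regresses levels on levels. We do not prove that the latter rule converges, nor that learning reaches a regression equilibrium.

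**Related Work.** Bresnahan [2] calls a conjecture consistent if it equals the slope of the opponent's reaction function. Calderone, Chasnov, Burden and Ratliff [3] characterize such equilibria in two-player quadratic games, where existence is not guaranteed. They analyze the local stability of best responses in conjectures, and list adaptation through repeated interaction as an open question. Chasnov, Ratliff and Burden [5] estimate conjectures in experiments with scalar quadratic games. Opponent shaping [10, 25] computes reactions from the opponents' costs, which our players do not know.

Adaptive conjectures have been studied in duopoly and market models [8, 12, 16, 24], and dependence of the outcome on initial conditions is a recurring finding. Morri, Le Cadre and Brotcorne [21] train conjectures in a first stage and update strategies in a second. The closest convergence result we know is due to Light and Wang [18]. They show that least squares demand learning reaches a conjectural variations equilibrium under a condition which, for linear demand, resembles diagonal dominance. Their conjectures are determined by exogenous feedback and experimentation structures, and their pricing games differ from ours. In our setting the data come from learning itself and the coupling may be arbitrarily strong. Foster and Vohra [11] obtain correlated equilibria from calibrated forecasts of *actions*, while our players forecast *reactions*.

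Several tools are borrowed. Adaptive control has long obtained stability without identifying parameters [13]. Feedback optimization uses least squares on increments to estimate sensitivities [23]. We use the three-point identity [6], matching losses [15], standard regret calculations [1, 26] and the perceptron argument [22]. Regression equilibrium applies the self-confirmation idea of least squares learning and Berk–Nash equilibrium [9, 19] to conjectural gradient play.

**Organization.** Section 2 presents the games and learning rules, and Section 3 proves convergence. Section 4 studies conjectures that are exactly consistent with the data. We work through an example in Section 5 and conclude in Section 6.

## 2. Multi-agent Learning with Estimated Conjectures

Player $i\in\{1,\dots,n\}$ chooses $x_i$ in a nonempty closed convex set $X_i\subset\mathbb R^{d_i}$. Let $X=\prod_iX_i$ and $d=\sum_id_i$. Costs have the form
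$$f_i(x)=F_i\big(x_i,z_i(x_{-i})\big),$$
where $z_i(x_{-i})\in\mathbb R^{m_i}$ is a statistic that player $i$ observes. The basic case is $z_i=x_{-i}$. We write $|\cdot|$ for Euclidean and Frobenius norms and $\|\cdot\|$ for the operator norm. Dropping a player index stacks over players, so that, for example, $|W|^2=\sum_i|W_i|^2$.

A *conjecture* is a matrix $P_i\in\mathbb R^{m_i\times d_i}$. It expresses the belief that moving $x_i$ by $v$ moves $z_i$ by $P_iv$. At the joint action $x$, the surrogate cost of player $i$ is
$$x_i'\mapsto F_i\big(x_i',\,z_i(x_{-i})+P_i(x_i'-x_i)\big), \tag{1}$$
and its gradient at $x_i'=x_i$ is
$$h_i(x;P_i)=\nabla_xF_i(x_i,z_i)+P_i^\top\nabla_zF_i(x_i,z_i).$$

**Definition 1** (Conjectural Variations Equilibrium)**.** *A point $x\in X$ is a conjectural variations equilibrium for the conjectures $P$ if each $x_i$ minimizes (1) over $X_i$.*

For $P=0$ this is a Nash equilibrium. If $z_i=x_{-i}$, an interior equilibrium at which each surrogate has a positive definite Hessian is a differential general conjectural variations equilibrium in the sense of [4].

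### 2.1 Composite Convex Games

**Definition 2** (Composite Convex Game)**.** *A game is composite convex if*
$$F_i(x_i,z)=r_i(x_i)+\varphi_i(W_ix_i+z)$$
*for matrices $W_i$, where $r_i:\mathbb R^{d_i}\to\mathbb R$ is $\mu$-strongly convex, $\varphi_i:\mathbb R^{m_i}\to\mathbb R$ is convex, both have $L$-Lipschitz gradients, and each $z_i$ is Lipschitz.*

Set
$$y_i(x)=W_ix_i+z_i(x_{-i}),\qquad p_i(x)=\nabla\varphi_i(y_i(x)),\qquad K_i=W_i+P_i,$$
so that $h_i(x;P_i)=\nabla r_i(x_i)+K_i^\top p_i(x)$. The matrix $K_i$ is the total influence that player $i$ believes they have on $y_i$. We take $L\ge1$, and let $M\ge1$ be a Lipschitz constant for both stacked maps $y$ and $z$.

The definition restricts each cost separately and imposes no relation between players.

**Example 1** (Convex quadratic games)**.** Let
$$f_i=\tfrac12x_i^\top Ax_i+x_i^\top Bx_{-i}+\tfrac12x_{-i}^\top Cx_{-i}+a^\top x_i+b^\top x_{-i},$$
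and suppose $f_i-\frac\mu2|x_i|^2$ is jointly convex. Put $W_i=C^+B^\top$, with $C^+$ the pseudoinverse. The Schur complement criterion gives $CW_i=B^\top$ and $A-W_i^\top CW_i\succeq\mu I$. Hence Definition 2 holds with $z_i=x_{-i}$ and $\varphi_i(y)=\frac12y^\top Cy+b^\top y$. This includes finite-horizon open-loop linear quadratic games with positive semidefinite state costs and positive definite costs on own controls. It also includes the general-sum example of [4, Section 4.1].

**Example 2** (Network games)**.** Costs $r_i(x_i)+\varphi_i(x_i+\sum_{j\ne i}G_{ij}x_j)$, with $r_i$ and $\varphi_i$ as in Definition 2, are composite convex for every directed, signed, weighted network $G$.

**Example 3** (Arbitrary best responses)**.** For any Lipschitz maps $b_i:X_{-i}\to X_i$, the costs $\frac12|x_i|^2+\frac12|x_i-2b_i(x_{-i})|^2$ are composite convex and have best response maps $b_i$.

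### 2.2 Estimating Conjectures

Starting from $x_0\in X$, players update by
$$x_{k+1,i}=\Pi_{X_i}\big(x_{k,i}-\gamma(h_i(x_k;P_{k,i})+\omega_{k,i})\big), \tag{2}$$
where $\Pi$ is Euclidean projection. The noise $\omega_k$ is zero except in Section 3.1. Unequal learning rates can be absorbed by rescaling the costs, which preserves the class.

Write $\Delta_k=x_{k+1}-x_k$, $y_k=y(x_k)$, $p_k=p(x_k)$ and $\Delta z_k=z(x_{k+1})-z(x_k)$. Player $i$ forecasts $\Delta z_{k,i}$ by $P_i\Delta_{k,i}$, or equivalently forecasts $y_{k+1,i}$ by $y_{k,i}+K_i\Delta_{k,i}$. We score the forecast using the Bregman divergence $B_\varphi(u,v)=\varphi(u)-\varphi(v)-\nabla\varphi(v)^\top(u-v)$:
$$\ell_{k,i}(K_i)=B_{\varphi_i}\big(y_{k,i}+K_i\Delta_{k,i},\ y_{k+1,i}\big).$$
This loss is nonnegative and convex in $K_i$, and it is a squared error when $\varphi_i$ is quadratic. Its gradient is
$$\nabla\ell_{k,i}(K_i)=\big(\nabla\varphi_i(y_{k,i}+K_i\Delta_{k,i})-p_{k+1,i}\big)\Delta_{k,i}^\top .$$

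We consider two estimators with gain $\eta>0$ and data weights $w_k\ge0$. Both start from the Nash conjecture $P_{0,i}=0$.

1. *Online gradient conjectures:*
$$K_{k+1,i}=K_{k,i}-\eta w_k\nabla\ell_{k,i}(K_{k,i}). \tag{OG}$$
2. *Least squares conjectures:*
$$P_{k,i}=\arg\min_{P}\ \frac{|P|^2}{\eta}+\sum_{j<k}w_j\,|P\Delta_{j,i}-\Delta z_{j,i}|^2. \tag{LS}$$

Given the rates and weights, each player needs only their own cost, their own actions and the observed $z_i$.

## 3. Convergence of Learning with Estimated Conjectures

Throughout this section the game is composite convex.

### 3.1 Forecast Accuracy and Stability

Our benchmark is $K_i=0$, the conjecture that the opponents exactly offset player $i$'s effect on $y_i$. It need not be accurate. Define the excess loss
$$\mathcal E_{k,i}=\ell_{k,i}(K_{k,i})-\ell_{k,i}(0).$$
When every $\|K_i\|\le\rho$, the map $h(\cdot;P)$ is Lipschitz with constant $\Lambda(\rho)=L(1+\rho M)$. Put $\bar\gamma(\rho)=\mu/(4\Lambda(\rho)^2)$.

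**Lemma 1.** *If $\|K_{k,i}\|\le\rho$ for all $i$ and $\gamma\le\bar\gamma(\rho)$, then*
$$|\Delta_{k+1}|^2\le(1-\gamma\mu)|\Delta_k|^2+2\gamma\sum_i\mathcal E_{k,i}+\frac{3\gamma}{\mu}|\zeta_k|^2, \tag{3}$$
*where $\zeta_{k,i}=(K_{k+1,i}-K_{k,i})^\top p_{k+1,i}+\omega_{k+1,i}-\omega_{k,i}$.*

*Proof.* Let $\hat y_i=y_{k,i}+K_{k,i}\Delta_{k,i}$. Expanding the divergences gives the three-point identity
$$(\hat y_i-y_{k,i})^\top(p_{k+1,i}-p_{k,i})=B_{\varphi_i}(\hat y_i,y_{k,i})+B_{\varphi_i}(y_{k,i},y_{k+1,i})-B_{\varphi_i}(\hat y_i,y_{k+1,i}).$$
The first term on the right is nonnegative, and the other two combine to $-\mathcal E_{k,i}$. Hence $\delta=h(x_{k+1};P_k)-h(x_k;P_k)$ satisfies
$$\Delta_k^\top\delta\ \ge\ \mu|\Delta_k|^2-\sum_i\mathcal E_{k,i}. \tag{4}$$
Projection is nonexpansive, so
$$|\Delta_{k+1}|^2\le|\Delta_k-\gamma(\delta+\zeta_k)|^2=|\Delta_k|^2-2\gamma\Delta_k^\top\delta-2\gamma\Delta_k^\top\zeta_k+\gamma^2|\delta+\zeta_k|^2.$$
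By Young's inequality, $-2\gamma\Delta_k^\top\zeta_k\le\frac{\gamma\mu}2|\Delta_k|^2+\frac{2\gamma}\mu|\zeta_k|^2$. Since $|\delta|\le\Lambda(\rho)|\Delta_k|$ and $\Lambda(\rho)\ge\mu$, the bound on $\gamma$ gives
$$\gamma^2|\delta+\zeta_k|^2\le\tfrac{\gamma\mu}2|\Delta_k|^2+\tfrac\gamma\mu|\zeta_k|^2.$$
Combining these estimates with (4) proves (3). $\square$

Inequality (4) drives all three convergence results. Along any step that the players forecast at least as well as the benchmark, the dynamics behave as if the game were strongly monotone.

To state the first consequence, define the total forecasting regret and the variation of the conjectures:
$$\mathrm{Reg}_T=\sum_i\Big(\sum_{k<T}\ell_{k,i}(K_{k,i})-\min_{\|K\|\le\rho}\sum_{k<T}\ell_{k,i}(K)\Big),\qquad V_T=\sum_{k<T}|K_{k+1}-K_k|^2.$$

**Theorem 1.** *Consider a composite convex game with $X$ compact, and let $\bar p=\max_X|p|$. Let the conjectures be generated in any way such that $\|K_{k,i}\|\le\rho$. If $\gamma\le\bar\gamma(\rho)$ and $|\omega_k|\le\sigma$, then*
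$$\frac1T\sum_{k<T}|\Delta_k|^2\le\frac{|\Delta_0|^2}{\gamma\mu T}+\frac{2\,\mathrm{Reg}_T}{\mu T}+\frac{6\bar p^2V_T}{\mu^2T}+\frac{24\sigma^2}{\mu^2}.$$

*Proof.* Sum (3) over $k<T$ and divide by $\gamma\mu T$. Use $\sum_{k<T}\sum_i\mathcal E_{k,i}\le\mathrm{Reg}_T$ and $|\zeta_k|^2\le2\bar p^2|K_{k+1}-K_k|^2+8\sigma^2$. $\square$

Without noise, $|\Delta_k|/\gamma$ is the usual projected gradient residual. The surrogates are convex, so it vanishes exactly when $x_k$ is an equilibrium for $P_k$. Its mean square therefore tends to zero whenever $\mathrm{Reg}_T\le o(T)$ and $V_T=o(T)$, even if the players use different estimators. Projected online gradient descent with gains of order $k^{-1/2}$ is one example [26].

### 3.2 Global Convergence

For (OG) and (LS) we obtain much more. The conjectures stay bounded without projection, and the iterates themselves converge. Define constants, depending only on the game, by
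$$s=\frac{2(1+L|W|^2)}\mu,\qquad \rho=|W|+\sqrt{(LM^2+\mu)s},\qquad c=L(\rho+M).$$
The *normalized weights* are
$$w_k=\frac1{|\Delta_k|\,\lambda_{k+1}},\qquad \lambda_{k+1}=\lambda_k+|\Delta_k|,$$
with $w_k=0$ if $\Delta_k=0$. Here $\lambda_0$ is any positive upper bound on $|h(x_0;0)|+|p_0|$. These weights require the players to observe the length of each joint step.

**Theorem 2.** *Consider a composite convex game and the noiseless dynamics (2) from any $x_0\in X$. Suppose each player either uses (OG), or has quadratic $\varphi_i$ and uses (LS).*

*(i) With normalized weights, $\gamma\le\bar\gamma(\rho)$ and $\eta\le\mu/(4c^2(1+LM))$,*
$$\sum_k|x_{k+1}-x_k|<\infty\qquad\text{and}\qquad\sum_k|P_{k+1}-P_k|\le cs.$$
*In particular $(x_k,P_k)\to(x^*,P^*)$, and $x^*$ is a conjectural variations equilibrium for $P^*$.*

*(ii) Suppose $X$ is compact and $w_k\equiv1$. For every $\eta>0$ and all sufficiently small $\gamma$, uniformly in $x_0$, we have $\sum_k|\Delta_k|^2\le s/\eta$ and $P_k\to P^*$. Every limit point of $(x_k)$ is a conjectural variations equilibrium for $P^*$.*

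We first record three properties shared by the two estimators. Let
$$e_{k,i}=P_{k,i}\Delta_{k,i}-\Delta z_{k,i}=K_{k,i}\Delta_{k,i}-(y_{k+1,i}-y_{k,i})$$
be the forecast error, and put $\varepsilon_{k,i}=Lw_k|e_{k,i}||\Delta_{k,i}|$.

**Lemma 2.** *Under (OG), and under (LS) with quadratic $\varphi_i$, for all $k$ and $T$,*
$$|K_{k+1,i}-K_{k,i}|\le\eta\varepsilon_{k,i}, \tag{5}$$
$$2\sum_{k<T}w_k\mathcal E_{k,i}\le\frac{L|W_i|^2}\eta+\eta\sum_{k<T}\varepsilon_{k,i}^2, \tag{6}$$
$$|P_{T,i}|^2\le\eta L\sum_{k<T}w_k|\Delta z_{k,i}|^2+\eta^2\sum_{k<T}\varepsilon_{k,i}^2. \tag{7}$$

*Proof.* In this proof every symbol refers to player $i$, and we omit the index.

For (OG), smoothness of $\varphi$ gives $w_k|\nabla\ell_k(K_k)|\le\varepsilon_k$, which is (5). For any matrix $U$, expand $|K_{k+1}-U|^2$, use convexity of $\ell_k$, and sum over $k<T$. Since $K_0=W$,
$$|K_T-U|^2+2\eta\sum_{k<T}w_k\big(\ell_k(K_k)-\ell_k(U)\big)\le|W-U|^2+\eta^2\sum_{k<T}\varepsilon_k^2.$$
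Taking $U=0$ gives (6). Taking $U=W$ gives (7), because $\ell_k(K_k)\ge0$ and $\ell_k(W)\le\frac L2|\Delta z_k|^2$.

For (LS), let $A_k=I/\eta+\sum_{j<k}w_j\Delta_j\Delta_j^\top$. The normal equations $P_kA_k=\sum_{j<k}w_j\Delta z_j\Delta_j^\top$ give
$$P_{k+1}-P_k=-w_ke_k\Delta_k^\top A_{k+1}^{-1}.$$
Since $\|A_{k+1}^{-1}\|\le\eta$, this proves (5). Comparing the objective in (LS) at $P_T$ and at $0$ proves (7).

To prove (6), let $C=\nabla^2\varphi$, so that $2\ell_k(W+P)=|C^{1/2}(P\Delta_k-\Delta z_k)|^2$. Define
$$Q_k(P)=\frac{|C^{1/2}P|^2}\eta+2\sum_{j<k}w_j\ell_j(W+P).$$
The normal equations imply $\nabla Q_k(P_k)=0$, whatever $C$ is. Hence
$$Q_k(P)=Q_k(P_k)+|C^{1/2}(P-P_k)A_k^{1/2}|^2 .$$
Writing $Q_k^*=Q_k(P_k)$, we obtain
$$2w_k\ell_k(K_k)=Q_{k+1}(P_k)-Q_k^*=Q_{k+1}^*-Q_k^*+w_k^2|C^{1/2}e_k|^2\,\Delta_k^\top A_{k+1}^{-1}\Delta_k .$$
The last term is at most $\eta\varepsilon_k^2$. Now sum over $k<T$, and use $Q_0^*=0$ and
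$$Q_T^*\le Q_T(-W)\le \frac{L|W|^2}{\eta}+2\sum_{k<T}w_k\ell_k(0).\qquad\square$$

*Proof of Theorem 2.* Let $S_T=\sum_{k<T}w_k|\Delta_k|^2$. We show by induction on $T$ that
$$|K_T|\le\rho\qquad\text{and}\qquad\eta S_T\le s. \tag{8}$$
This holds for $T=0$. Fix $T\ge1$ and assume $|K_k|\le\rho$ for all $k<T$.

*Step 1: the weights.* We claim that there is a constant $\beta$, independent of $T$, with $\eta\beta\le\mu/(4c^2)$ and
$$\sum_{k<T}w_k\big(|\Delta_k|^2-|\Delta_{k+1}|^2\big)\le\gamma\beta,\qquad w_k|\Delta_k|\big(|\Delta_k|+|p_{k+1}|\big)\le\beta\quad(k<T). \tag{9}$$

In case (i), take $\beta=1+LM\ge2$. The inequality $a^2-b^2\le2a(a-b)$ and $\lambda_k\le\lambda_{k+1}$ give
$$w_k\big(|\Delta_k|^2-|\Delta_{k+1}|^2\big)\le\frac{2|\Delta_k|}{\lambda_k}-\frac{2|\Delta_{k+1}|}{\lambda_{k+1}}.$$
This also holds when $\Delta_k=0$, since the process is then constant from time $k$ on. The sum is at most $2|\Delta_0|/\lambda_0\le2\gamma$. The second bound in (9) follows from
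$$|\Delta_k|+|p_{k+1}|\le\lambda_0+(1+LM)(\lambda_{k+1}-\lambda_0)\le\beta\lambda_{k+1}.$$

In case (ii), let $\bar h$ be the maximum of $|h(x;P)|$ over $x\in X$ and $|W+P|\le\rho$, and let $\bar p=\max_X|p|$. Then $|\Delta_k|\le\gamma\bar h$ for $k<T$. For $\gamma\le\bar\gamma(\rho)\le1$, both bounds in (9) hold with $\beta=\gamma\bar h(\bar h+\bar p)$. The condition on $\eta\beta$ holds once $\gamma$ is small enough.

*Step 2: closing the induction.* For $k<T$ we have $|e_{k,i}|\le(\rho+M)|\Delta_k|$. Together with (9), this gives
$$\sum_i\varepsilon_{k,i}^2\le c^2w_k^2|\Delta_k|^4\le c^2\beta\,w_k|\Delta_k|^2 .$$
By (5) and (9),
$$|K_{k+1}-K_k|\le\eta c\,w_k|\Delta_k|^2,\qquad|\zeta_k|\le|K_{k+1}-K_k|\,|p_{k+1}|\le\eta c\beta|\Delta_k|. \tag{10}$$
Multiply (3) by $w_k/\gamma$, sum over $k<T$, and apply (6), (9) and (10):
$$\mu S_T\le\beta+\frac{L|W|^2}\eta+\eta c^2\beta\,S_T+\frac{3\eta^2c^2\beta^2}\mu S_T.$$
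We have $c\ge\max\{1,\mu\}$ and $\eta\beta\le\mu/(4c^2)$. Thus $\eta\beta\le1$, and each of the last two terms is at most $\mu S_T/4$. It follows that $\eta S_T\le s$.

Summing (7) over players now gives
$$|P_T|^2\le\eta LM^2S_T+\eta^2c^2\beta S_T\le(LM^2+\mu)s.$$
Hence $|K_T|\le|W|+|P_T|\le\rho$, which proves (8).

*Step 3: convergence.* By (8) and (10), $\sum_k|P_{k+1}-P_k|\le cs$, so $P_k\to P^*$. In case (ii), (8) states that $\sum_k|\Delta_k|^2\le s/\eta$.

In case (i), (8) states that $\sum_k|\Delta_k|/\lambda_{k+1}<\infty$. Suppose $\lambda_k\to\infty$. Then for every $j$,
$$\sum_{k=j}^{T-1}\frac{|\Delta_k|}{\lambda_{k+1}}\ge\frac{\lambda_T-\lambda_j}{\lambda_T}\to1\qquad\text{as }T\to\infty,$$
which contradicts convergence of the series. So $\lambda_k$ is bounded, meaning that $\sum_k|\Delta_k|<\infty$.

In both cases $\Delta_k\to0$. By continuity, every limit point satisfies $x^*=\Pi_X(x^*-\gamma h(x^*;P^*))$. This is the optimality condition for the convex surrogates (1). $\square$

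Strong convexity in each player's own action would not suffice. Take $f_1=f_2=x_1^2+x_2^2-4x_1x_2$ on $\mathbb R^2$ with $z_i=x_{-i}$, and start from $x_1=x_2>0$. Under (LS), play stays on the diagonal, $P_{k,i}\in[0,1)$, and $h_i=-2(1+P_{k,i})x_{k,i}$. The actions diverge.

### 3.3 Exponential Convergence with Finitely Many Revisions

Players may prefer to keep a conjecture until it clearly fails. Let $\nu_{k,i}=|\Delta_{k,i}|^2+|\Delta z_{k,i}|^2/M^2$, start from $K_{0,i}=W_i$, and set
$$K_{k+1,i}=\begin{cases}K_{k,i}-\eta\,\nabla\ell_{k,i}(K_{k,i})/\nu_{k,i}&\text{if }\mathcal E_{k,i}>\mu\nu_{k,i}/8,\\ K_{k,i}&\text{otherwise.}\end{cases} \tag{11}$$
If $\nu_{k,i}=0$ then $\mathcal E_{k,i}=0$, so the rule is well defined.

**Theorem 3.** *Consider a composite convex game and the noiseless dynamics (2), (11) from any $x_0\in X$. Let $c_1=L(2|W|+M)$, $\eta\le\mu/(8c_1^2)$ and $\gamma\le\bar\gamma(|W|)$. Then player $i$ revises at most $8|W_i|^2/(\eta\mu)$ times. In every round in which nobody revises,*
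$$|\Delta_{k+1}|^2\le(1-\gamma\mu/2)|\Delta_k|^2.$$
*Consequently $x_k$ converges exponentially to a conjectural variations equilibrium for the final conjectures.*

*Proof.* Suppose $|K_{k,i}|\le|W_i|$. Then $|P_{k,i}|\le2|W|$, so $|\nabla\ell_{k,i}(K_{k,i})|\le L|e_{k,i}||\Delta_{k,i}|\le c_1\nu_{k,i}$. By convexity, $\langle\nabla\ell_{k,i}(K_{k,i}),K_{k,i}\rangle\ge\mathcal E_{k,i}$. At a revision we therefore have
$$|K_{k+1,i}|^2\le|K_{k,i}|^2-\eta\mu/4+\eta^2c_1^2\le|K_{k,i}|^2-\eta\mu/8.$$
By induction $|K_{k,i}|\le|W_i|$ for all $k$, and the bound on the number of revisions follows.

If nobody revises, then $\zeta_k=0$ and $\sum_i\mathcal E_{k,i}\le\frac\mu8\sum_i\nu_{k,i}\le\frac\mu4|\Delta_k|^2$. Lemma 1 gives the contraction. The limit is an equilibrium as in Step 3 above. $\square$

## 4. Consistency of Estimated Conjectures

Once play settles it yields no further information, so the limiting conjectures of Section 3 reflect the transient. We now study conjectures that are the exact best fit to the stationary play they produce. Here the regression is on levels with an intercept, as in [4, Example 11].

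### 4.1 Best-Fitting Conjectures Exclude Cycles

Fix one player and omit the index. Let $(x,z)$ be a bounded random pair. Call $P$ *best-fitting* if, for some intercept $q$, the pair $(q,P)$ minimizes
$$\mathbb E\,B_{F(x,\cdot)}(q+Px,\ z).$$
For a composite cost this is the same divergence as in Section 2.2. Define
$$\mathcal C=\mathbb E\big[(x-\mathbb Ex)^\top\big(\nabla_xF(x,z)+P^\top\nabla_zF(x,z)\big)\big].$$

**Theorem 4.** *(i) If $F(x,z)=r(x)+\varphi(Wx+z)$ as in Definition 2, then $\mathcal C\ge\mu\,\mathbb E|x-\mathbb Ex|^2$ for every bounded random pair and every best-fitting $P$.*

*(ii) Conversely, let $F$ be $C^2$ and jointly strongly convex on the whole space. Suppose $\mathcal C\ge0$ for every finitely supported random pair and every best-fitting $P$. Then $F(x,z)=r(x)+\varphi(Wx+z)$ for some matrix $W$ and strongly convex functions $r$ and $\varphi$.*

To see what (i) implies, fix $P$ in an unconstrained composite convex game. Take any compactly supported invariant probability measure of $\dot x=-h(x;P)$, such as the time average over a cycle. The derivative of $|x_i-\mathbb Ex_i|^2$ along the flow has mean zero, so $\mathcal C=0$ for every player. If all conjectures are best-fitting for this measure, it must be a point mass.

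*Proof.* (i) Let $K=W+P$, $y=Wx+z$, $\hat y=q+Kx$ and $u=x-\mathbb Ex$. The first order conditions in $q$ and $P$ give $\mathbb E[(\nabla\varphi(\hat y)-\nabla\varphi(y))u^\top]=0$. Since $Ku=\hat y-\mathbb E\hat y$,
$$\mathbb E\big[(Ku)^\top\nabla\varphi(y)\big]=\mathbb E\big[(\hat y-\mathbb E\hat y)^\top(\nabla\varphi(\hat y)-\nabla\varphi(\mathbb E\hat y))\big]\ge0.$$
Adding $\mathbb E[u^\top\nabla r(x)]\ge\mu\,\mathbb E|u|^2$ proves the claim.

(ii) Fix $\bar x$ and a unit vector $v$, and let $\psi(z)=v^\top\nabla_xF(\bar x,z)$. We first show that $\psi$ lies in the span of the constant function and the components of $\nabla_zF(\bar x,\cdot)$.

Suppose it does not. Point evaluations span the dual of any finite-dimensional space of functions. Hence there are a random $z$, uniform on a finite set, and a scalar $g=g(z)$ with
$$\mathbb Eg=0,\qquad\mathbb Eg^2=1,\qquad\mathbb E[g\,\nabla_zF(\bar x,z)]=0,\qquad\mathbb E[g\,\psi(z)]<0.$$
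For $\epsilon>0$, let $x=\bar x+\epsilon gv$. The affine forecasts $q+Px$ are exactly the variables $a+gt$, with $a=q+P\bar x$ and $t=\epsilon Pv$ arbitrary. Up to a constant, the expected loss is
$$\Psi_\epsilon(a,t)=\mathbb E\big[F(x,a+gt)-\nabla_zF(x,z)^\top(a+gt)\big].$$
It is strongly convex in $(a,t)$, uniformly in $\epsilon$, because $\mathbb Eg=0$ and $\mathbb Eg^2=1$.

Strong convexity makes $\nabla_zF(\bar x,\cdot)$ onto, so we can choose $a_0$ with $\nabla_zF(\bar x,a_0)=\mathbb E\nabla_zF(\bar x,z)$. Then $\nabla\Psi_0(a_0,0)=0$, and so $\nabla\Psi_\epsilon(a_0,0)=O(\epsilon)$. The minimizer of $\Psi_\epsilon$ therefore has $t=O(\epsilon)$. For the best-fitting conjecture $P=tv^\top/\epsilon$,
$$\mathcal C=\epsilon\,\mathbb E[g\,v^\top\nabla_xF(x,z)]+t^\top\mathbb E[g\,\nabla_zF(x,z)]=\epsilon\,\mathbb E[g\,\psi(z)]+O(\epsilon^2).$$
This is negative for small $\epsilon$, a contradiction.

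Thus, for each $x$, the vector $\nabla_xF(x,z)$ is an affine function of $\nabla_zF(x,z)$. Let $G(x,p)=\min_z\{F(x,z)-p^\top z\}$. At the minimizing $z$ we have $\nabla_zF=p$ and $\nabla_xG=\nabla_xF$, so $\nabla_xG(x,p)$ is affine in $p$. Integrating along the segment from $0$ to $x$ gives
$$G(x,p)=G(0,p)+r(x)+p^\top\theta(x)$$
for some functions $r$ and $\theta$ with $\theta(0)=0$.

Partial minimization preserves strong convexity, so $G(\cdot,p)$ is strongly convex for every $p$. Taking $p=0$ shows that $r$ is strongly convex. Scaling $p$ to $\pm\infty$ shows that each $p^\top\theta$ is both convex and concave, so $\theta(x)=Wx$. Finally, by Legendre duality,
$$F(x,z)=\sup_p\{G(x,p)+p^\top z\}=r(x)+F(0,Wx+z).\qquad\square$$

### 4.2 Regression Equilibrium

In this subsection $X=\mathbb R^d$, each $F_i$ is $C^2$, and each $z_i$ is $C^1$. Suppose the flow $\dot x=-h(x;P)$ is perturbed by white noise with covariance $\sigma^2N$, where $N\succ0$. Near a stable rest point with Jacobian $J=D_xh(x;P)$, the linearized dynamics have stationary covariance $\sigma^2\Sigma$, where $J\Sigma+\Sigma J^\top=N$. The regression slopes in these data do not depend on $\sigma$. We require them to equal the conjectures.

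**Definition 3** (Regression Equilibrium)**.** *Given $N\succ0$, a regression equilibrium is a triple $(x,P,\Sigma)$ with $\Sigma\succ0$ such that*
$$h(x;P)=0,\qquad J\Sigma+\Sigma J^\top=N,\qquad P_i=Dz_i(x_{-i})\,\Sigma_{-i,i}\,\Sigma_{ii}^{-1}\quad\text{for all }i. \tag{12}$$

Stability is built into this definition. Second order optimality is not, but it turns out to follow. In contrast, stable points of gradient play can violate the second order conditions [20].

**Theorem 5.** *Let $X=\mathbb R^d$, $F_i\in C^2$, $z_i\in C^1$ and $N\succ0$.*

*(i) In any such game, convex or not, every regression equilibrium is exponentially stable for $\dot x=-h(x;P)$, and each surrogate (1) has a positive definite Hessian there.*

*(ii) Suppose the game is composite convex. Suppose also that either every $\nabla\varphi_i$ is bounded, or all $r_i,\varphi_i$ are quadratic and all $z_i$ are affine. Then a regression equilibrium exists.*

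*Proof.* (i) If $v^*J=\lambda v^*$ with $v\ne0$, then $2\operatorname{Re}(\lambda)\,v^*\Sigma v=v^*Nv>0$. This proves stability.

Let $u_i(x)=(x_i,z_i(x_{-i}))$ and $R_i=\begin{bmatrix}I\\P_i\end{bmatrix}$, and let $\Sigma_{\cdot i}$ be the $i$th block column of $\Sigma$. The last condition in (12) says that $Du_i\,\Sigma_{\cdot i}=R_i\Sigma_{ii}$. The $i$th block row of $J$ is $R_i^\top\nabla^2F_i\,Du_i$. Hence
$$(J\Sigma)_{ii}=H_i\Sigma_{ii},\qquad H_i=R_i^\top\nabla^2F_i\,R_i, \tag{13}$$
and $H_i$ is the Hessian of the surrogate. The $i$th diagonal block of the Lyapunov equation now reads $H_i\Sigma_{ii}+\Sigma_{ii}H_i=N_{ii}$. If $H_iv=\lambda v$ with $v\neq0$, then $2\lambda\,v^\top\Sigma_{ii}v=v^\top N_{ii}v>0$. So $H_i\succ0$.

(ii) For any $x$ and $\Sigma\succ0$, define $P$ by the last condition in (12), and let $Q=N-J\Sigma-\Sigma J^\top$. We seek a common zero of $h$ and $Q$. Put $\tau=\operatorname{tr}N/(2\mu)$, and choose $\delta\in(0,\tau/d)$ so small that
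$$2\delta L\big(1+M^2\sqrt{\tau/\delta}\big)\le\lambda_{\min}(N).$$
The set $\mathcal S=\{\Sigma:\Sigma\succeq\delta I,\ \operatorname{tr}\Sigma\le\tau\}$ is compact and convex, and has nonempty interior among symmetric matrices.

On $\mathcal S$ we have $\Sigma^2\preceq\tau\Sigma$, so $\|\Sigma_{\cdot i}\Sigma_{ii}^{-1}\|^2\le\tau\|\Sigma_{ii}^{-1}\|\le\tau/\delta$. Since $K_i=Dy_i\,\Sigma_{\cdot i}\Sigma_{ii}^{-1}$, it follows that
$$\|K_i\|\le M\sqrt{\tau/\delta},\qquad2\delta\|J\|\le\lambda_{\min}(N). \tag{14}$$
Identity (13) used only the definition of $P$, and here $H_i=\nabla^2r_i+K_i^\top\nabla^2\varphi_iK_i\succeq\mu I$. Therefore
$$\operatorname{tr}Q\le\operatorname{tr}N-2\mu\operatorname{tr}\Sigma. \tag{15}$$

We claim that if $Q$ lies in the normal cone of $\mathcal S$ at $\Sigma$, then $Q=0$. Such a $Q$ has the form $\alpha I-Z$, where $Z\succeq0$, $Z\Sigma=\delta Z$, $\alpha\ge0$, and $\alpha=0$ unless $\operatorname{tr}\Sigma=\tau$. By (15), $\alpha\operatorname{tr}Q\le0$. By (14),
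$$\operatorname{tr}(ZQ)=\operatorname{tr}(ZN)-2\delta\operatorname{tr}(ZJ)\ge\big(\lambda_{\min}(N)-2\delta\|J\|\big)\operatorname{tr}Z\ge0.$$
Thus $|Q|^2=\alpha\operatorname{tr}Q-\operatorname{tr}(ZQ)\le0$, as claimed.

A continuous vector field $\Phi$ on a compact convex set lies in the normal cone at some point. This is Brouwer's theorem applied to $u\mapsto\Pi(u+\Phi(u))$.

In the quadratic case $P$, $J$ and $Q$ do not depend on $x$. Applying this fact to $Q$ on $\mathcal S$ gives a $\Sigma$ with $Q=0$. As in (i), $J$ is then nonsingular, so the affine equation $h(x;P)=0$ has a solution.

If every $\nabla\varphi_i$ is bounded, then (14) gives $x^\top h\ge\mu|x|^2-a|x|$ for a constant $a$ independent of $\Sigma\in\mathcal S$. Apply the fact to the field $(-h,Q)$ on $\{|x|\le R\}\times\mathcal S$, with $R>a/\mu$. At the resulting point $Q=0$, and $-h$ is normal to the ball. Since $x^\top h>0$ on the boundary sphere, $x$ is interior and $h=0$. $\square$

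In case (ii) the surrogates are strongly convex, so every regression equilibrium is also an equilibrium in the sense of Definition 1.

## 5. A Worked Example

Consider three players with actions in $\mathbb R$, indices modulo 3, and costs
$$f_i(x)=\tfrac12x_i^2+\tfrac12(x_i-3x_{i+1}-1)^2.$$
The game is composite convex with $W_i=1$ and $z_i=-3x_{i+1}-1$. Let $U$ be the cyclic shift, $(Ux)_i=x_{i+1}$.

*Conjectures computed from the costs.* Gradient play has Jacobian $2I-3U$, with determinant $-19$. For every positive diagonal matrix $\Gamma$ of learning rates, $\Gamma(2I-3U)$ therefore has a negative eigenvalue. Play diverges from almost every initial point.

The compact $n$-player gradient and implicit updates of [4, Sections 2.1–2.2] do not help. Their corrections pair $D_jf_i$ with $D_{ij}f_j$ for $j\ne i$. The first factor vanishes unless $j=i+1$, and $f_{i+1}$ does not depend on $x_i$, so both updates reduce to gradient play. Lookahead with conjectured rates $\widetilde\Gamma\succeq0$ multiplies the Jacobian by $I+3U\widetilde\Gamma$. This factor has determinant $1+27\tilde\gamma_1\tilde\gamma_2\tilde\gamma_3>0$, so a negative eigenvalue remains.

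*Conjectures estimated from play.* With the rates and weights of Theorem 2(i), least squares conjectures converge from every initial point, although no player knows another's cost.

*A regression equilibrium.* Take $N=2I$ and $K_i=\kappa$ for all $i$. Then $J=(1+\kappa)I-3\kappa U$ is normal, so $\Sigma=2(J+J^\top)^{-1}$. Its eigenvalues are $1/(1-2\kappa)$ on the diagonal direction and $1/(1+5\kappa/2)$ on the orthogonal complement. The correlation between two actions is therefore $3\kappa/(2-\kappa)$, and (12) requires
$$\kappa=1-\frac{9\kappa}{2-\kappa}.$$
The root with $\Sigma\succ0$ is $\kappa=6-\sqrt{34}\approx0.169$, and the equilibrium actions are $x_i=\kappa/(1-2\kappa)\approx0.255$. The unique Nash equilibrium, $x_i=-1$, is unstable under gradient play.

## 6. Discussion and Conclusion

In composite convex games, conjectures need not be correct in order to stabilize learning. It is enough that they be bounded, vary slowly, and forecast about as well as one fixed benchmark. Regression on the observed increments provides this. The result is a global convergence guarantee for general-sum games with any number of players and any strength of coupling, provided the learning rates are small enough for that coupling.

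These results do not conflict with impossibility theorems that require convergence to Nash equilibria or to critical points of gradient play [14, 17]. Learning changes the conjectures, and with them the equilibrium. We make no claim that the new equilibrium has lower costs than a Nash equilibrium.

Two questions remain open. The first is when persistent noise leads learning to a regression equilibrium. Theorem 5 gives existence and stability of the actions for fixed conjectures, but not convergence of the estimates. The second concerns jointly convex costs outside the composite class. For $C^2$ strongly convex costs, Theorem 4 shows that the covariance inequality fails there for affine conjectures. It does not show that learning fails, and richer conjectures may restore the inequality.
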